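# The Exact Minimax Regret Per Switch for Smooth Mixable Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction under a mixable loss against an oracle that is constant on each of $S$ segments of a horizon $T$. Mixtures of restarted learners bound this regret by a sum: the static regret for each segment, plus $\alpha^{-1}\log(T/S)$ for each switch, where $\alpha$ is the mixability constant. We ask whether this sum is the true price. For every smooth proper loss on a finite alphabet, we show that the minimax regret is $(1+o(1))\,c_S\log(T/S)$, uniformly in $S$, where $c_S$ solves an explicit longest path problem on the simplex. A polynomial time randomized algorithm comes arbitrarily close to this constant. The classical sum is exact for two outcomes, but in general it overcharges a switch by a factor of up to $5/3$. For the Brier loss on $m$ outcomes, the constant per switch is $3/2$ for every $m$, whereas the classical guarantee is $2-1/m$.

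## I. Introduction

Sequential prediction in a changing environment is a basic problem in machine learning, source coding and signal processing [2]. For mixable losses, the order of the regret has long been known. This paper determines its leading constant.

### A. Online Learning

Let $\Delta$ be the probability simplex in $\mathbb R^m$, $m\ge2$, with vertices $e_1,\dots,e_m$. In round $t$, the learner announces $\theta_t\in\Delta$, observes an outcome $x_t\in\{1,\dots,m\}$ and loses $l(\theta_t,x_t)$. The outcomes are arbitrary. Logarithms are natural and norms are Euclidean.

### B. Mixable Losses

**Definition 1** ([3]). A loss is $\alpha$-mixable if, for all estimations $q_1,\dots,q_n$ and probabilities $P_1,\dots,P_n$, some $\hat q\in\Delta$ satisfies
$$e^{-\alpha l(\hat q,x)}\ge\sum_iP_ie^{-\alpha l(q_i,x)}\qquad\text{for all }x.$$
From now on, $\alpha$ is the largest such constant.

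**Example 1.** The log-loss $-\log q_x$ has $\alpha=1$.

**Example 2.** The Brier loss $\|q-e_x\|^2$ has $\alpha=1$ for every $m$ [12].

### C. Regret Against a Switching Oracle

The oracle sees all outcomes, divides the horizon into $S\le T$ segments, and uses an estimation $\theta_s^*$ on segment $s$. The regret is the learner's total loss minus the oracle's. We write $V(T,S)$ for the smallest worst-case regret of a deterministic learner, and $N=T/S$.

**Remark 1.** Randomization does not change $V(T,S)$. Apply Definition 1 to the law of a randomized learner's prediction given the past outcomes. By Jensen's inequality, the resulting deterministic prediction loses no more than the randomized one does in expectation.

### D. The Additive Bound

The standard method mixes restarted copies of a static base algorithm [6]–[8]. Gokcesu and Gokcesu [1] organize its analysis as $E+W/\alpha$. The *expert regret* $E$ pays for relearning in each segment, and the *mixture regret* $W$ pays for locating the switches. They study how cheaply the order $S\log N$ can be approached.

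Suppose the base algorithm has the minimax static regret, asymptotically $\tau^*\log T$, and the weights are those of tuned Fixed Share [5]. The decomposition then gives the leading term
$$\Big(S\tau^*+\frac{S-1}{\alpha}\Big)\log N.\tag{1}$$
For the Brier loss $\tau^*=1-1/m$ [13], so (1) charges $2-1/m$ per switch. This is the best guarantee we know of.

Neither ingredient can be improved alone, since $1/\alpha$ is the optimal constant against arbitrary experts [3], [4]. For the log-loss their sum is also exact, by the lower bound of Merhav [9] and the codes of Shamir and Merhav [10]. For square loss, Gafni, Iyengar and Zeevi [11] show that detection and re-estimation each carry a logarithmic cost, up to constants.

We ask whether the two regrets really add up, and what a switch costs if they do not.

### E. Contributions and Organization

We show that
$$V(T,S)\sim c_S\log N,\qquad c_S=\max_{p_1,\dots,p_S\in\Delta}\Big[\sum_{s=1}^S\tau(p_s)+\sum_{s=1}^{S-1}\kappa(p_s,p_{s+1})\Big].\tag{2}$$
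Here $\tau(p)$ is the price of learning $p$, and $\kappa(p,q)$ is the price of locating a switch from $p$ to $q$. The bound (1) maximizes each term separately, whereas the adversary must choose a single path. Our contribution concerns $S\ge2$.

1) *Problem Description:* Section II defines the two prices.

2) *Algorithmic Framework:* Section III gives a way to control many statistics, each at its own learning rate.

3) *Algorithm Design:* Section IV proves the upper bound.

4) *Exact Regret:* Section V proves the matching lower bound.

5) *Additivity:* Section VI characterizes the losses for which (1) is exact.

6) *Examples:* Section VII solves the Brier game and shows that local curvature alone does not give the price of a switch.

7) *Conclusion:* Section VIII lists what remains open.

## II. Problem Description

### A. Smooth Proper Losses

Let $\mathbb T=\{v\in\mathbb R^m:\sum_xv_x=0\}$.

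**Assumption 1.** The loss is $l(q,x)=H(q)+\langle\nabla H(q),e_x-q\rangle$, where the entropy $H$ is $C^2$ on a neighborhood of $\Delta$. The matrix $A(p)=-\nabla^2H(p)$ is positive definite on $\mathbb T$ for every $p\in\Delta$.

This covers the Brier loss, $H=1-\|p\|^2$, and the spherical loss, $H=1-\|p\|$. Define
$$X_{p,q}(x)=l(p,x)-l(q,x),\qquad D(p,q)=-\mathbb E_pX_{p,q},$$
where $\mathbb E_p$ averages over $x\sim p$. Then $D$ is the Bregman divergence of $-H$, and for some $\mu,L>0$,
$$\mu\|p-q\|^2\le D(p,q)\le L\|p-q\|^2,\qquad |X_{p,q}|\le L\|p-q\|.\tag{3}$$

### B. The Prices of Learning and Locating

**Definition 2.** With $\Sigma=\operatorname{diag}(p)-pp^\top$ and $A=A(p)$, let
$$\tau(p)=\tfrac12\operatorname{tr}(A\Sigma),\qquad \lambda(p)=\max_{0\ne v\in\mathbb T}\frac{v^\top A\Sigma Av}{v^\top Av},\qquad \tau^*=\max_p\tau(p).$$
Set $\kappa(p,p)=\lambda(p)$ and, for $q\neq p$,
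$$\kappa(p,q)=\inf\{k>0:\ \mathbb E_pe^{X_{p,q}/k}\le1\}.$$

Thus $2\tau$ and $\lambda$ are the trace and the top eigenvalue of $\Sigma^{1/2}A\Sigma^{1/2}$. The inequality defining $\kappa$ is the central condition of [15] for a single pair. The log-loss violates Assumption 1 at the boundary, but in the interior it has $\tau\equiv(m-1)/2$ and $\kappa\equiv1$, in agreement with [9].

Van Erven, Reid and Williamson [14] show that the mixability constant of a continuous, strictly proper loss that is $C^1$ in the interior is the infimum, over points and directions, of the ratio of the Shannon entropy's Hessian to that of $H$. In our notation,
$$1/\alpha=\max_p\lambda(p).\tag{4}$$

We also use a consequence of the convexity of the exponential:
$$\mathbb Ee^{Y_1/k_1}\le1,\quad \mathbb Ee^{Y_2/k_2}\le1,\quad k\ge k_1+k_2\quad\Longrightarrow\quad\mathbb Ee^{(Y_1+Y_2)/k}\le1.\tag{5}$$

**Lemma 1.**

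(a) $\mathbb E_pe^{\alpha X_{p,q}}\le1$, and $0\le\kappa\le1/\alpha$.

(b) $\kappa$ is continuous off the diagonal. If $p_n\ne q_n$ both tend to $p$ and $(q_n-p_n)/\|q_n-p_n\|\to v$, then $\kappa(p_n,q_n)\to v^\top A\Sigma Av/v^\top Av$. In particular, $\kappa$ is upper semicontinuous and the maximum in (2) is attained.

(c) For every $\epsilon>0$ there is $\gamma>0$ such that, for all $p,q$ and all $k\ge\kappa(p,q)+\epsilon$,
$$\mathbb E_p\exp\big((X_{p,q}+\gamma\|p-q\|^2)/k\big)\le1.$$

*Proof.* (a) Mixing $p$ and $q$ with weights $1-w$ and $w$ gives an estimation $q_w$ with
$$e^{\alpha X_{p,q_w}}\ge1-w+we^{\alpha X_{p,q}}.\tag{6}$$
Hence $\mathbb E_p\log(1-w+we^{\alpha X_{p,q}})\le-\alpha D(p,q_w)\le0$. Differentiate at $w=0$. On the diagonal, use (4).

(b) For $q\ne p$, the function $\eta\mapsto\mathbb E_pe^{\eta X_{p,q}}$ is strictly convex, with value $1$ and negative slope at $0$. Its value at $1/k$ is therefore below $1$ for $k>\kappa$ and above $1$ for $0<k<\kappa$. Strict inequalities survive perturbation, which gives continuity. Near the diagonal, $X_{p,q}(x)=(q-p)^\top A(p)(e_x-p)+o(\|q-p\|)$ uniformly. The limit follows because, for fixed $k$,
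$$\mathbb E_{p_n}e^{X_{p_n,q_n}/k}=1+\frac{\|q_n-p_n\|^2}{2k^2}\big(v^\top A\Sigma Av-k\,v^\top Av+o(1)\big).$$

(c) Let $X=X_{p,q}$, $d=\|p-q\|$ and $\eta=\mu/L^2$. Hoeffding's lemma and (3) give $\mathbb E_pe^{\eta(X+\mu d^2/2)}\le1$. Put $\beta=\min(1/2,\eta\epsilon/2)$. Apply (5) to $(1-\beta)X$ and $\beta(X+\mu d^2/2)$, with $k_1=(1-\beta)(\kappa+\epsilon/2)$ and $k_2=\beta/\eta$. This proves the claim with $\gamma=\beta\mu/2$. ∎

Let $\kappa_\rho(p,q)$ be the supremum of $\kappa(p',q')$ over $\|p'-p\|,\|q'-q\|\le\rho$. Let $c_{S,\rho}$ be the value of (2) with $\kappa_\rho$ in place of $\kappa$.

**Lemma 2.** We have $c_S+c_{S'}\le c_{S+S'}\le c_S+c_{S'}+1/\alpha$. Hence $c_S\ge S\tau^*>0$, and $c_\infty=\lim c_S/S$ exists. Moreover, $\sup_S c_{S,\rho}/c_S\to1$ as $\rho\to0$.

*Proof.* The inequalities follow by joining or cutting paths, and they also hold for $c_{S,\rho}$. For fixed $S$, compactness and upper semicontinuity give $c_{S,\rho}\to c_S$. Cutting a path into pieces of length $k$ and a remainder gives
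$$\frac{c_{S,\rho}-c_S}{S}\le\frac1{k\alpha}+2\max_{j\le k}(c_{j,\rho}-c_j).$$
Let $\rho\to0$ and then $k\to\infty$. ∎

## III. Algorithmic Framework

Exponential weighting uses the rate $\alpha$ for all hyper-experts. We need rates that depend on the learner's own recent predictions. We therefore use defensive forecasting [16], [17], and include the two standard lemmas that we need.

### A. Accounts

A history is a sequence $(\theta_1,x_1,\dots,\theta_t,x_t)$. Let $\mathbb E_t$ denote the average over $x_t\sim\theta_t$, with $\theta_t$ and everything before it held fixed. This is a formal operation and assumes nothing about the actual outcomes.

**Definition 3.** An *account opened in round $a$ at cost $C$* is a family of nonnegative functions $\Psi_t$ of the history, $a\le t\le T$, with $\mathbb E_a\Psi_a\le C$ and $\mathbb E_t\Psi_t\le\Psi_{t-1}$ for $t>a$.

**Lemma 3.** For an account opened in round $1$ at cost $\Psi_0$, some randomized learner ensures $\mathbb E\Psi_T\le e\Psi_0$ on every outcome sequence. In each round it evaluates $\Psi_t$ at $O(T^{m-1})$ points and solves a matrix game with $m$ columns.

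*Proof.* Let $\mathcal P$ consist of the points of $\Delta$ with denominator $m(T+1)$. For $r\in\Delta$, the integers $\lceil mTr_x\rceil$ sum to at most $m(T+1)$. So some $p\in\mathcal P$ satisfies $r\le(1+1/T)p$ coordinatewise. Suppressing the earlier history,
$$\sum_xr_x\Psi_t(p,x)\le(1+1/T)\Psi_{t-1}.$$
By the minimax theorem, some law for $\theta_t$ on $\mathcal P$ gives $\mathbb E\Psi_t(\theta_t,x)\le(1+1/T)\Psi_{t-1}$ for every $x$. The learner samples from this law. ∎

### B. Recording a Peak

Fix $\epsilon\in(0,1)$ and put $\bar k=1/\alpha+3\epsilon$. In Sections III and IV, $C$ denotes constants that depend on the loss and the design parameters, but not on $T$, $S$ or the history. The *peak* of a sequence $(\xi_t)_{t\ge a}$ is $\max_{a-1\le b\le T}\sum_{t=a}^b\xi_t$, which is nonnegative. The next device is in the spirit of [18].

**Lemma 4.** Let $k\in[3\epsilon,\bar k]$. Suppose that $|\xi_t|\le C$ and $\mathbb E_te^{\xi_t/(k-\epsilon)}\le1$ for $t\ge a$, and let $Y$ be the peak. Then some account opened in round $a$ at cost $C$ ends with value at least $e^{Y/k}$.

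*Proof.* For each integer $0\le j\le CT$, let $Z^j_t$ be the running sum, frozen once it is at least $j$. Use
$$\sum_je^{(j+1)/k}\,e^{(Z_t^j-j)/(k-\epsilon)}.$$
The cost is bounded by a convergent geometric series. The term $j=\lfloor Y\rfloor$ ends at $e^{Y/k}$ or more. ∎

## IV. Algorithm Design

Take $\gamma$ from Lemma 1(c), and let $Q_g(x)=\frac12(e_x-g)^\top A(g)(e_x-g)$. Note that $\mathbb E_gQ_g=\tau(g)$. Choose $\rho$ so small that, whenever $u,u'\in\Delta$ are within $4\rho$ of $g\in\Delta$,
$$\tfrac12(e_x-u)^\top A(u')(e_x-u)\le Q_g(x)+\tfrac\epsilon2,\qquad\mathbb E_uQ_g\le\tau(g)+\tfrac\epsilon2.\tag{7}$$
Put $\omega=\gamma\rho^2/64$. Choose $\delta\le\rho/8$ with $L\delta\le\omega$ and $L\delta^2\le\mu\rho^2/64$. Let $\mathcal G\subset\Delta$ be a finite $\delta$-net.

We use the instantaneous regret $r_t(q)=l(\theta_t,x_t)-l(q,x_t)$ and two padded versions of it:
$$\tilde r_t(q)=r_t(q)+\gamma\|\theta_t-q\|^2,\qquad r_t^+(q)=r_t(q)+\omega\,\mathbf 1\{\|\theta_t-q\|>\rho/2\}.$$

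The learner's predictions divide time into *epochs*. The first starts at $\sigma_1=1$, and $\sigma_{i+1}$ is the first $t>\sigma_i$ with $\|\theta_t-\theta_{\sigma_i}\|>\rho$. For $t$ in epoch $i$, write $i(t)=i$ and let $z_t$ be a point of $\mathcal G$ nearest to $\theta_{\sigma_i}$, with ties broken by a fixed rule.

A round is *$g$-near* if $\|z_t-g\|\le2\rho$, and *$g$-far* otherwise. This status is constant on each epoch. Near rounds have $\|\theta_t-g\|\le4\rho$, and far rounds have $\|\theta_t-g\|>7\rho/8$.

### A. Hyper-Expert Scheme Design

There is a hyper-expert for each start $a$ and each $g\in\mathcal G$. In $g$-far rounds it predicts $g$. In such a round, every $q$ with $\|q-g\|\le\delta$ satisfies
$$r_t^+(q)\le r_t(g)+2\omega\le\tilde r_t(g)-\omega.\tag{8}$$
Let $F_{a,g}$ be the peak of $\mathbf 1\{t\text{ is }g\text{-far}\}\,\tilde r_t(g)$, $t\ge a$.

In $g$-near rounds the hyper-expert follows a running mean confined near $g$. Let $u_0=g$. In the $n$th near round from $a$ on, it predicts $u_{n-1}$, sees the outcome $y_n$, and forms
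$$\tilde u_n=u_{n-1}+(e_{y_n}-u_{n-1})/n.$$
It sets $u_n=\tilde u_n$ if $\|\tilde u_n-g\|\le\rho/4$, and $u_n=g$ otherwise. In that round $t$, define
$$\xi_t=\tilde r_t(u_{n-1})+\frac{Q_g(x_t)-\mathbb E_tQ_g}{n}-\frac{(\max_xQ_g(x))^2}{8\epsilon n^2}.$$
In far rounds put $\xi_t=0$. Let $Y_{a,g}$ be the peak of $(\xi_t)_{t\ge a}$.

**Lemma 5.** We have $\mathbb E_te^{\xi_t/k}\le1$ for all $k\ge\kappa_{4\rho}(g,g)+2\epsilon$. Moreover, for every $b\ge a$ and every $q$ with $\|q-g\|\le\delta$,
$$\sum_{t\in[a,b],\ g\text{-near}}r_t^+(q)\le(\tau(g)+\epsilon)\log(b-a+1)+Y_{a,g}+C.$$

*Proof.* Apply Lemma 1(c) to the first term of $\xi_t$, and Hoeffding's lemma with $k_2=\epsilon$ to the other two. Then (5) gives the first claim.

The difference $D(r,u_{n-1})-D(r,q)=\mathbb E_rX_{u_{n-1},q}$ is linear in $r$, and $n\tilde u_n=(n-1)u_{n-1}+e_{y_n}$. Therefore
$$l(u_{n-1},y_n)-l(q,y_n)=nD(\tilde u_n,u_{n-1})+(n-1)D(u_{n-1},q)-nD(\tilde u_n,q).$$
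At a reset, $D(\tilde u_n,q)\ge\mu\rho^2/64\ge D(g,q)$. So $D(u_n,q)\le D(\tilde u_n,q)$ always holds, and the last two terms telescope to at most zero.

For $n\ge2/\rho$, Taylor's theorem and (7) give $nD(\tilde u_n,u_{n-1})\le(Q_g(y_n)+\epsilon/2)/n$. The earlier terms total at most $C$.

Finally, $\|\theta_t-q\|>\rho/2$ implies $\|\theta_t-u_{n-1}\|\ge\rho/8$. Hence
$$r_t^+(q)\le\tilde r_t(u_{n-1})+l(u_{n-1},y_n)-l(q,y_n).$$
Sum over $n$ and use $\mathbb E_tQ_g\le\tau(g)+\epsilon/2$. ∎

### B. Weighting Scheme Design

In each round $a$ we open two accounts.

The first, $\Lambda_a$, is the sum over $g$ of the accounts of Lemma 4 for $Y_{a,g}$ and $F_{a,g}$, with $k=\bar k$. Lemmas 1 and 5 verify the hypotheses. It costs at most $C$, and its final value satisfies
$$Y_{a,g}+F_{a,g}\le2\bar k\log\Lambda_a\qquad\text{for all }g.\tag{9}$$

The second, $\Gamma_a$, uses the local inverse rates
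$$k(z,g)=\kappa_{6\rho}(z,g)+3\epsilon\le\bar k,\qquad z,g\in\mathcal G.$$
A *pattern* at $a$ consists of the following:

- Consecutive nonempty intervals $P_1,\dots,P_h\subseteq[a,T]$ starting at $a$, where $h\ge0$.
- Labels $f_1,\dots,f_h\in\mathcal G$ with $\|f_j-z_a\|>2\rho$.
- Optionally, a last label $g\in\mathcal G$ with $\|g-z_a\|\le2\rho$, which starts at $\hat a=a+\sum_j|P_j|\le T$.
- A value $k$ from the finite table $k(\cdot,\cdot)$, with $k\ge k(z_a,f)$ for every label $f$ used.

Let $J_u$ indicate that round $u$ lies in the epoch of $a$. The value of the pattern at time $t$ is
$$\prod_{j=1}^h\exp\bigg(\frac1k\Big[\sum_{u\in P_j,\,u\le t}J_u\tilde r_u(f_j)-\omega|P_j|-B\Big]\bigg),\tag{10}$$
where $B$ is a constant chosen below. If there is a last label, we multiply (10) by the account of Lemma 4 for $Y_{\hat a,g}$ with parameter $k$, held at its cost before round $\hat a$. That account exists because $\kappa_{4\rho}(g,g)\le\kappa_{6\rho}(z_a,g)$.

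At most one factor changes in each round, so each pattern is an account by Lemma 1(c). Let $\Gamma_a$ be their sum. Since $\sum_{n\ge1}e^{-\omega n/\bar k}\le\bar k/\omega$, its cost is at most
$$C\sum_{h\ge0}\big(|\mathcal G|\,e^{-B/\bar k}\,\bar k/\omega\big)^h.$$
We fix $B>0$ large enough for this series to converge.

It remains to choose the stakes. With $\nu=\omega/(9\bar k)$, let
$$M_a=\exp\big(\nu\,[\,i(a)/S+a-\sigma_{i(a)}\,]\big).$$
This is known once $\theta_a$ is chosen. On every history,
$$\sum_a\frac1{M_a}\le\sum_{i\ge1}e^{-\nu i/S}\sum_{j\ge0}e^{-\nu j}\le CS.$$
In round $a$ we buy $\Gamma_a/N+(\Gamma_a+\Lambda_a)/M_a$, paying its cost from an initial reserve of $CS$. Let $\Psi_t$ be the remaining reserve plus the current value of all purchases. This is an account of cost $CS$. **The algorithm is the learner of Lemma 3 for $\Psi$.**

### C. Complexity

We count arithmetic operations and evaluations of $l$ and $\exp$. There are $O(T)$ peak accounts, each computable in $O(T)$ operations. For fixed $a$ and $k$, the sum of the products (10) takes $O(T^2)$ operations by dynamic programming over the interval endpoints. Thus $\Psi_t$ costs $O(T^3)$ to evaluate, and the algorithm runs in polynomial time for fixed $m$.

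### D. Regret Analysis

**Theorem 1.** For every $\epsilon'>0$, the parameters can be chosen so that, for all $1\le S\le T$ and all outcome sequences, the expected regret is at most
$$(1+\epsilon')\,c_S\log N+CS.$$
The same bound holds for $V(T,S)$.

*Proof.* Fix a history and an oracle with segments $[a_s,b_s]$ of lengths $t_s$. Choose $g_s\in\mathcal G$ within $\delta$ of $\theta_s^*$. Below, $\Gamma_a$ and $\Lambda_a$ denote final values.

Call a round of segment $s$ *off* if $\|\theta_t-\theta_s^*\|>\rho/2$. Every $g_s$-far round of that segment is off. If $n_{\rm off}$ counts the off rounds, the regret $R$ satisfies
$$R+\omega n_{\rm off}=\sum_s\sum_{t=a_s}^{b_s}r_t^+(\theta_s^*).\tag{11}$$
When two consecutive epoch starts lie in the same segment, at least one of them is off. Hence the number $K$ of epochs satisfies
$$K\le S+2n_{\rm off}.\tag{12}$$

*Step 1: one segment.* Let $a_s'$ be the first epoch start in $(a_s,b_s]$, if there is one. If round $a_s$ is $g_s$-near, put $U_s=Y_{a_s,g_s}$. Otherwise, let $U_s$ be the sum of $\tilde r_t(g_s)-\omega$ over the rounds of the segment that lie in the epoch of $a_s$. Then
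$$\sum_{t=a_s}^{b_s}r_t^+(\theta_s^*)\le(\tau(g_s)+\epsilon)\log t_s+U_s+2\bar k\log\Lambda_{a_s'}+C,\tag{13}$$
where the $\Lambda$ term is omitted if $a_s'$ does not exist.

Indeed, in the first case Lemma 5 covers the near rounds. The far rounds all lie in $[a_s',b_s]$ and are covered by (8) and (9). In the second case (8) covers the rounds in the epoch of $a_s$. Lemma 5, (8) and (9), applied from $a_s'$, cover the rest.

*Step 2: chains of segments.* Link segment $s$ to segment $s-1$ if $a_{s-1}$ and $a_s$ lie in the same epoch and that epoch is $g_{s-1}$-far. A *chain* is a maximal linked run, possibly a single segment.

Consider a chain $s_0,\dots,s_1$ and put $a=a_{s_0}$. All its segments except the last lie entirely in the epoch of $a$ and are far from it. So the chain determines a pattern at $a$, with $k=\max_{s_0\le s\le s_1}k(z_a,g_s)$. By (10),
$$\sum_{s=s_0}^{s_1}U_s\le B(s_1-s_0+1)+k\log\Gamma_a.\tag{14}$$

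Call the chain *settled* if $s_0\ge2$ and round $a$ is $g_{s_0-1}$-near. In that case,
$$k\le\max_{s_0\le s\le s_1}\kappa_{8\rho}(g_{s_0-1},g_s)+3\epsilon.\tag{15}$$

Suppose the chain is not settled. If $s_0=1$, then $a=\sigma_{i(a)}$. Otherwise round $a$ is $g_{s_0-1}$-far, and the absence of a link means that $a_{s_0-1}$ lies in an earlier epoch. The rounds $\sigma_{i(a)},\dots,a-1$ then belong to segment $s_0-1$ and are off. Thus the numbers $a-\sigma_{i(a)}$, summed over the unsettled chains, total at most $n_{\rm off}$.

*Step 3: paying with the stakes.* We use $\log Z\le\log M+Z/M$. For $\Gamma_a$ in a settled chain, take $M=N$. For $\Gamma_a$ in an unsettled chain, take $M=M_a$. For $\Lambda_{a_s'}$, take $M=M_{a_s'}$. No account is used twice, so the terms $Z/M$ contribute at most $2\bar k\Psi_T$.

There are at most $S$ chains and at most $S$ times $a_s'$. By Step 2 and (12), the terms $\log M_a$ and $\log M_{a_s'}$ contribute at most
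$$\bar k\nu(K+n_{\rm off})+2\bar k\nu K\le3\bar k\nu(S+3n_{\rm off})\le\omega S+\omega n_{\rm off}.$$
The last term cancels against (11). Also $\log t_s\le\log N+t_s/N$. Combining (11) and (13)–(15),
$$R\le\bigg[\sum_s\tau(g_s)+\sum_{\text{settled}}\ \max_{s_0\le s\le s_1}\kappa_{8\rho}(g_{s_0-1},g_s)+4\epsilon S\bigg]\log N+CS+2\bar k\Psi_T.$$

*Step 4: forming one path.* In each settled chain, let $s^*$ attain the maximum. Move $g_{s_0},\dots,g_{s^*-1}$ to the end of the list $g_1,\dots,g_S$. No moved entry is the last of its chain, so none of the entries $g_{s_0-1}$ is moved. In the new list, every pair $(g_{s_0-1},g_{s^*})$ is consecutive. Since $\kappa_{8\rho}\ge0$, the bracket is at most $c_{S,8\rho}+4\epsilon S$.

Lemma 3 gives $\mathbb E\Psi_T\le CS$. By Lemma 2, choosing $\epsilon$ and then $\rho$ small makes the bracket at most $(1+\epsilon')c_S$ for all $S$. Remark 1 gives the bound on $V(T,S)$. ∎

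## V. Matching Lower Bound and the Exact Regret Per Switch

The adversary waits until the current source happens to produce a block that favors the next estimation, and only then changes the source. The oracle switches at the beginning of that block. The length of the block comes from the Erdős–Rényi law [19].

**Theorem 2.** Under Assumption 1, as $T/S\to\infty$ and uniformly in $S$,
$$V(T,S)=(1+o(1))\,c_S\log(T/S).$$

*Proof.* Theorem 1 and $c_S\ge S\tau^*$ give the upper bound. We prove the lower bound first for fixed $S$.

*Choice of path.* The value $c_S$ is approached by interior paths whose consecutive points differ. To see this, shrink an optimal path slightly toward the uniform distribution. Then spread each run of equal points slightly along a direction that attains $\lambda$. Lemma 1(b) shows that the value changes arbitrarily little. Fix such a path $p_1,\dots,p_S$, a small $\epsilon>0$, and then a sufficiently small $\rho$.

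*The source.* Draw independent $\vartheta_s$ from smooth densities of finite Fisher information, supported within $\rho$ of $p_s$. Let $n=\lfloor T/(2S)\rfloor$. In stage $s$, the outcomes are i.i.d. from $\vartheta_s$. Each stage begins with $n$ learning rounds. For $s<S$ it continues with at most $n$ waiting rounds, stopped by a rule that depends only on the outcomes. Stage $S$ lasts until $T$.

Against the sequence of generating parameters, a round of stage $s$ has conditional expected regret $D(\vartheta_s,\theta_t)\ge0$.

*Learning rounds.* The history before stage $s$ is independent of $\vartheta_s$, so we may condition on it. Let $\theta_t'=\theta_t$ if $\|\theta_t-p_s\|\le\sqrt\rho$, and $\theta_t'=p_s$ otherwise. Continuity of $A$ in the first case, and (3) in the second, give
$$D(\vartheta_s,\theta_t)\ge\frac{1-o_\rho(1)}2\,(\theta_t'-\vartheta_s)^\top A(p_s)(\theta_t'-\vartheta_s).$$
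The van Trees inequality [20] states that the mean squared error matrix of any estimator based on $i$ samples dominates $(i\,\mathbb E\mathcal I(\vartheta_s)+\mathcal J)^{-1}$. Here $\mathcal J$ is the Fisher information of the prior and $\mathcal I$ is that of one sample. On $\mathbb T$, we have $\mathcal I(p)=\Sigma(p)^{-1}$.

For all large $i$, learning round $i+1$ therefore costs at least $(\tau(p_s)-\epsilon)/i$. The learning rounds of the stage cost at least $(\tau(p_s)-\epsilon)\log n-O(1)$ in total.

*Waiting rounds.* Put $p=p_s$, $X=X_{p_s,p_{s+1}}$ and $\kappa=\kappa(p_s,p_{s+1})$. The mean of $X$ is negative under $p_s$ and positive under $p_{s+1}$. Since $p$ is interior, $\kappa>0$ and $r_x=p_xe^{X(x)/\kappa}$ is a distribution. With $I=\mathrm{KL}(r\|p)>0$, we have $\mathbb E_rX=\kappa I$.

Let $k=\lfloor\log n/(I+3\epsilon)\rfloor$, and fix empirical distributions $r_k$ of length $k$ that tend to $r$. Generate blocks of length $k$ until one has empirical distribution $r_k$, or until $\lfloor n/k\rfloor$ blocks have passed. By the method of types [21], for large $n$ a block succeeds with probability at least
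$$(k+1)^{-m}e^{-k\,\mathrm{KL}(r_k\|\vartheta_s)}\ge e^{-k(I+2\epsilon)}.$$
So some block succeeds with probability $1-o(1)$.

On the successful block, the oracle already uses $\vartheta_{s+1}$. This needs no extra segment, and it saves at least $k(\kappa I-\epsilon)$ compared with $\vartheta_s$. Adding all contributions and letting $\epsilon\to0$ gives $\liminf_T V(T,S)/\log T\ge c_S$.

*Uniformity.* The value $V$ is nondecreasing in $S$, and playing games one after another adds their values. Fix $j\ge2$. For $S\ge j^2$, divide the horizon into $u=\lfloor S/j\rfloor$ games, each with $j$ segments and length at least $N$. Then $V(T,S)\ge(1-o(1))\,uc_j\log N$. By Lemma 2,
$$\frac{uc_j}{c_S}\ge\frac{j}{j+1}\cdot\frac{c_j}{c_j+1/\alpha},$$
which tends to $1$ as $j\to\infty$. The finitely many values $S<j^2$ are already covered. ∎

**Remark 2.** Repeating a cycle gives long paths, and closing a path gives a cycle. Thus the price per switch $c_\infty$ is the supremum, over cycles in $\Delta$, of the mean of $\tau(p_s)+\kappa(p_s,p_{s+1})$.

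## VI. When the Expert and Mixture Regrets Add Up

**Corollary 1.** If $\tau$ and $\lambda$ have a common maximizer, then $c_S=S\tau^*+(S-1)/\alpha$ for all $S$. Otherwise $c_S$ is strictly smaller for every $S\ge2$, and $c_\infty<\tau^*+1/\alpha$. In all cases,
$$c_\infty\le\tau^*+1/\alpha\le\tfrac53\,c_\infty.$$

*Proof.* The first claim follows from (4), Lemma 1(a) and a constant path. For the second, note that
$$c_S\le\tau^*+(S-1)\max_{p,q}\,[\tau(p)+\kappa(p,q)],\tag{16}$$
and that the maximum is attained. It suffices to show that $\kappa(p,q)=1/\alpha$ with $q\ne p$ forces $\lambda(p)=1/\alpha$.

In that case the right side of (6) has $p$-mean $1$, while the left side has $p$-mean at most $1$. So (6) is an equality on the support of $p$. For $w>0$, this gives $q_w\ne p$ and $\kappa(p,q_w)=1/\alpha$. It also gives $D(p,q_w)\to0$ as $w\to0$, so $q_w\to p$. Upper semicontinuity yields $\lambda(p)=1/\alpha$.

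Finally, $c_\infty\ge\tau^*$. Since $\tau\ge\lambda/2$, a constant path at a maximizer of $\lambda$ gives $c_\infty\ge3/(2\alpha)$. These two bounds give the factor $5/3$. ∎

**Remark 3.** For $m=2$ we have $\tau=\lambda/2$. Hence every binary loss satisfying Assumption 1 has $c_S=(3S-2)/(2\alpha)$. Neither binary prediction nor the log-loss can reveal the gap.

## VII. Brier Loss with Alphabet-Independent Regret Per Switch

For the Brier loss, $\tau(p)=1-\|p\|^2$. Learning is hardest at the uniform distribution, while locating is hardest at a fair coin on two outcomes. The following inequality quantifies this conflict.

**Lemma 6.** For all $r,p\in\Delta$,
$$\|r-p\|^2\le\big(\tfrac12+\|p\|^2\big)\,\mathrm{KL}(r\|p).$$

*Proof.* Assume $r\neq p$ and that the divergence is finite. Write $r-p=dv$ with $d>0$ and $\|v\|=1$. Let $w=p+dv/3$ and $h_j=\sum_xv_x^j$.

The usual proof of Pinsker's inequality [22] uses the bound $z\log z-z+1\ge3(z-1)^2/(2z+4)$ for $z\ge0$. It gives $\mathrm{KL}(r\|p)\ge\frac{d^2}2\sum_xv_x^2/w_x$. Since $\sum_xv_x(v_x-h_3/2)=1$, Cauchy–Schwarz yields
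$$\mathrm{KL}(r\|p)\ge\frac{d^2}{2\sum_xw_x(v_x-h_3/2)^2}.$$
We have $\sum_xv_x(v_x-h_3/2)^2=0$, so $w$ may be replaced by $p$ in the denominator. Next,
$$\sum_xp_x\Big(v_x-\frac{h_3}2\Big)^2\le\frac{\|p\|^2}2+\frac12\sum_x(v_x^2-h_3v_x)^2+\frac{h_3^2}4=\frac{\|p\|^2}2+\frac{2h_4-h_3^2}4.$$
It remains to show $2h_4-h_3^2\le1$. This follows from $h_2=1$ and the identity
$$h_2^3-2h_2h_4+h_3^2=\sum_{i<j}v_i^2v_j^2(v_i+v_j)^2+6\sum_{i<j<k}v_i^2v_j^2v_k^2.\qquad∎$$

**Corollary 2.** For the Brier loss on $m\ge2$ outcomes,
$$\tfrac32S-1\le c_S\le\tfrac32S-\tfrac12-\tfrac1m.$$
In particular, $c_\infty=3/2$.

*Proof.* Let $k=\frac12+\|p\|^2$. The Gibbs variational formula and Lemma 6 give
$$\log\mathbb E_pe^{X_{p,q}/k}=\max_r\Big[\frac{\|r-p\|^2-\|r-q\|^2}k-\mathrm{KL}(r\|p)\Big]\le0.$$
Thus $\tau(p)+\kappa(p,q)\le3/2$ for $q\ne p$. Lemma 1(b) and the continuity of $\lambda$ extend this to the diagonal. The upper bound follows from (16). For the lower bound, use the constant path at $(\frac12,\frac12,0,\dots,0)$, where $\tau=\frac12$ and $\lambda=1$. ∎

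Perturbations of the Brier loss show that Corollary 1 is sharp and that large jumps are needed in (2).

**Corollary 3.** Among losses satisfying Assumption 1:

(a) The factor $5/3$ in Corollary 1 cannot be reduced.

(b) Some loss has $c_\infty>\max_p[\tau(p)+\lambda(p)]$.

*Proof.* For an interior point $p_0$, let $\lambda_0=3/(m-1)$ and $\Phi=\lambda_0\operatorname{diag}(1/p_0)$. Define the bump entropy
$$H_{p_0}(p)=-\zeta\,\Omega(p),\qquad\Omega(p)=\sqrt{\zeta^2+(p-p_0)^\top\Phi(p-p_0)}.$$
Its matrix $A$ satisfies $0\prec A\preceq(\zeta/\Omega)\Phi$ and equals $\Phi$ at $p_0$. So at $p_0$ it has $\tau=3/2$ and $\lambda=\lambda_0$. As $\zeta\to0$:

- Its loss tends to zero uniformly.
- Its $\tau$ and $\lambda$ tend to zero uniformly outside any neighborhood of $p_0$.
- Their maxima tend to $3/2$ and $\lambda_0$.

When entropies are added, $\tau$ adds and $\lambda$ does not decrease. Also, $\lambda$ is subadditive, and so is $\kappa$ by (5). Below, the subscript $B$ refers to the Brier loss.

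(a) At a vertex $p$, we have $\tau_B(p)+\kappa_B(p,q)=0$ for all $q$. By upper semicontinuity and compactness, this sum is below $\epsilon$ for all $q$ and all $p$ in an open neighborhood of the vertex. Add to the Brier entropy one bump centered in that neighborhood. Then $\tau^*+1/\alpha\ge5/2$. By (16) and $\tau_B+\kappa_B\le3/2$, we have $c_\infty\le3/2+\lambda_0+\epsilon+o(1)$. Let $\zeta\to0$, $\epsilon\to0$ and $m\to\infty$.

(b) Take $m=16$, so that $\lambda_0=0.2$. Let $p_0=(0.9,\,0.05,\,\frac{0.05}{14},\dots,\frac{0.05}{14})$, and obtain $q_0$ by exchanging the first two coordinates. Add a bump at each point. Both points have the same $\tau_B<0.19$, so $\lambda_B\le2\tau_B<0.38$ there. Hence
$$\max_p\,[\tau(p)+\lambda(p)]\le\tau_B(p_0)+\tfrac32+0.58+o(1).$$
For the Brier loss, $X_{p_0,q_0}=(-1.7,\,1.7,\,0,\dots,0)$. Therefore $\kappa_B(p_0,q_0)=\kappa_B(q_0,p_0)=1.7/\log18>0.588$. These values change by $o(1)$ when the bumps are added, by the strict inequalities in the proof of Lemma 1(b). Alternating between $p_0$ and $q_0$ gives $c_\infty\ge\tau_B(p_0)+\frac32+0.588-o(1)$. ∎

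## VIII. Conclusion

For smooth proper losses on a finite alphabet, the minimax regret against $S$ segments is asymptotically $c_S\log(T/S)$, with $c_S$ given by the path problem (2). The split into expert and mixture regret is exact precisely when learning and locating are hardest at a common distribution. For the Brier loss this fails once there are three outcomes, and the constant per switch drops from $2-1/m$ to $3/2$.

Our algorithm knows $T$ and $S$, and its running time is a polynomial whose degree grows with $m$. We do not know whether the constant can be reached in the near-linear time studied in [1]. Lower-order terms and general losses with unbounded curvature also remain open.
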